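# On the Smoothness Threshold for Learning with Distributional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for kernel machines with distributional inputs yield learning rates only once the approximation error has been bounded. We determine how smooth the target function has to be for this, and whether any other method could do with less. For every Hilbertian embedding whose image has polynomially decaying widths, polynomial learning rates are possible for targets of Gevrey order $\sigma<1+a$ and impossible for $\sigma>1+a$, where $1/a$ is the growth exponent of the metric entropy of the image. For mean embeddings with a Matérn kernel of smoothness $\nu$ in dimension $d$, we have $a=\nu/d+1/2$. In this case the minimax excess risk with $N$ bags is $N^{-2\nu/(2\nu+d)+o(1)}$ everywhere below the threshold, and $\exp(-\Theta((\ln N)^{a/(\sigma-1)}))$ from the threshold on. The ordinary Gaussian support vector machine attains both rates under two-stage sampling. The main tool is an approximation theorem for Gaussian kernels on infinite-dimensional sets, proved with a partition of unity built from adaptive noisy measurements.

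## 1. Introduction

In supervised learning with distributional inputs, each example consists of a label $y$ and a bag of samples from an unobserved probability distribution $Q$. For instance, $Q$ may describe the repeated blood measurements of a patient, and $y$ a health score. The standard method maps distributions into a Hilbert space by an embedding $\Pi$, estimates $\Pi Q$ from the bag, and trains a support vector machine (SVM) on these estimates. Common choices of $\Pi$ are kernel mean embeddings (KMEs) (Szabó et al., 2016) and sliced Wasserstein embeddings (Meunier et al., 2022).

The known polynomial rates rest on assumptions other than smoothness alone. Póczos et al. (2013) require the inputs to have finite doubling dimension. Szabó et al. (2016), Fang et al. (2020) and Meunier et al. (2022) impose source conditions or membership in the hypothesis space, which amounts to assuming a small approximation error. Fiedler et al. (2024) prove oracle inequalities for general losses and embeddings, and pose the problem of finding conditions that bound the approximation error function in them. Fiedler (2026) gives one such condition for the hinge loss, a variant of the geometric noise assumption.

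On $\mathbb R^d$, every Hölder class has a polynomial minimax rate (Stone, 1982). Gaussian SVMs essentially attain it (Eberts & Steinwart, 2013), and adapt to finite intrinsic dimension (Hamm & Steinwart, 2021). In infinite dimensions, the two extremes have been studied in functional regression and operator learning. Finitely many derivatives give only subpolynomial rates (Mas, 2012; Kovachki et al., 2024). Holomorphic targets admit polynomial rates with sparse polynomials or neural networks (Cohen et al., 2011; Reinhardt et al., 2024). Between the two lie the Gevrey classes, whose $k$-th derivatives grow like $(k!)^\sigma$. In quasi-Monte Carlo integration, a relation between $\sigma$ and the decay of the coordinates is known to suffice for dimension-independent rates (Chernov & Lê, 2024). We know of no earlier result that locates the transition for learning, or that shows Gaussian SVMs to be optimal on smoothness classes over an infinite-dimensional set of distributions.

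**Contributions** First, we bound the approximation error of Gaussian SVMs using only derivative bounds on the target and the geometry of the embedding. The distribution of the inputs is arbitrary. This gives an answer to the problem of Fiedler et al. (2024). Second, we find the critical Gevrey order for polynomial learning, over all learning methods, for every embedding with polynomial widths. Third, for Matérn KMEs and the univariate Wasserstein embedding we determine the minimax rates on both sides of the threshold, and show that the Gaussian SVM attains them. Below the threshold, the exponent equals Stone's exponent for a $\nu$-smooth function of a single point of $\mathbb R^d$. It stays constant as $\sigma$ grows, and drops to zero past the threshold.

**Outline** Section 2 fixes the setting. Section 3 contains the approximation theorem and Section 4 the learning rates. Section 5 concludes. Complete proofs, and the specialization to sliced Wasserstein distances, are in the appendix.

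## 2. Distributional Learning Setup

**Preliminaries** Let $\mathcal H$ be a separable real Hilbert space, without loss of generality of infinite dimension, with closed balls $B(z,r)$. For $s>0$, the Gaussian kernel is $k_s(x,x')=\exp(-s\|x-x'\|^2)$. We denote its reproducing kernel Hilbert space (RKHS) by $(H_s,\|\cdot\|_s)$ and its canonical feature map by $\Phi_s$. Note that $\|\Phi_s(x)-\Phi_s(x')\|_s^2\le 2s\|x-x'\|^2$.

**Two-stage sampling setup** We use the framework of Fiedler et al. (2024), including their measurability assumptions. An embedding is a map $\Pi:\mathcal M_1(\mathcal S)\to\mathcal H$ with image $\mathcal X$, and it comes with an estimator $\hat\Pi$ that maps bags to $\mathcal X$. We assume that $\mathcal X$ is bounded and rescale $\Pi$ so that $\operatorname{diam}\mathcal X\le 1/4$. The norm $\|\cdot\|_\infty$ is the supremum over $\mathcal X$.

Pairs $(Q_1,y_1),\dots,(Q_N,y_N)$ are drawn i.i.d. from a meta-distribution $P$ on $\mathcal M_1(\mathcal S)\times[-1,1]$. Given these, the bags $S^{(n)}\sim Q_n^{\otimes M}$ are drawn independently. The learner sees $\mathcal D=((S^{(n)},y_n))_{n\le N}$.

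**Assumption 2.1.** The bag size $M=M_N$ satisfies $\mathbb E_{S\sim Q^{\otimes M}}\|\hat\Pi S-\Pi Q\|^2\le C_\Pi/N$ for all $Q$.

**Statistical learning theory** For a loss $\ell$, let $\mathcal R(g)=\mathbb E\,\ell(y,g(\Pi Q))$, and let $\mathcal R^*$ be its infimum over measurable $g$. The SVM and the approximation error function are

$$f_{\mathcal D,s,\lambda}=\operatorname*{arg\,min}_{g\in H_s}\frac1N\sum_{n=1}^N\ell(y_n,g(\hat\Pi S^{(n)}))+\lambda\|g\|_s^2,\qquad A_s(\lambda)=\inf_{g\in H_s}\mathcal R(g)+\lambda\|g\|_s^2-\mathcal R^*.$$

The function $A_s$ is an upper bound on the function $A^{(2)}_{\ell,P}$ of Fiedler et al. (2024).

For $\sigma\ge1$ and $R>0$, the *Gevrey class* $\mathcal G_{\sigma,R}$ consists of all $f$ that are smooth on a neighborhood of the convex hull of $\mathcal X$ and satisfy, on this hull,

$$\|D^kf(x)\|\le R^k(k!)^\sigma\qquad\text{for all }k\ge0.$$

The norm is that of a $k$-linear form. The order $\sigma=1$ corresponds to analytic functions, while for $\sigma>1$ the class contains bump functions. The minimax excess risk for the least-squares loss is

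$$\mathcal E_N=\inf_{\hat f}\ \sup_P\ \mathbb E\int\big(\hat f(Q)-f(\Pi Q)\big)^2\,\mathrm dP.$$

The infimum is over all learning methods. The supremum is over all $P$ with $\mathbb E[y\mid Q]=f(\Pi Q)$ for some $f\in\mathcal G_{\sigma,R}$. Constants $c,C>0$ may depend on $\mathcal X,\sigma,R,C_\Pi$ and on a slack parameter $\eta$, but not on $f$, $P$, $N$ or the accuracy parameter $L$ below.

**Geometry of the embedding** Let $\mathcal N(r)$ be the least number of balls of radius $r$, centered in $\mathcal X$, that cover $\mathcal X$. The *entropy exponent* is $a^*=\sup\{a>0:\ln\mathcal N(r)=O(r^{-1/a})\}$.

**Definition 2.2.** Let $a,b>0$.

1. $\mathcal X$ has *polynomial widths* of order $b$ if for every $n\geq 1$ it lies within distance $Cn^{-b}$ of a subspace of dimension at most $n$.
2. $\mathcal X$ is *$(a,b)$-regular* if for all $z\in\mathcal X$, $r\in(0,1]$ and $t\ge1$ there is a subspace $V(z,r,t)$ of dimension at most $C_{\mathcal X}\,t\,r^{-1/a}$ such that
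$$\operatorname{dist}(x-z,V(z,r,t))\le r\,t^{-b}\qquad\text{for all }x\in\mathcal X\cap B(z,r).$$
3. $\mathcal X$ *contains $b$-simplices* if for every $n$ it contains a set $z+\operatorname{conv}\{0,v_1,\dots,v_n\}$ with $\|\sum_i\alpha_iv_i\|\ge cn^{-b}|\alpha|$ for all $\alpha\in\mathbb R^n$.

Regularity says that at scale $r$ the set has dimension about $r^{-1/a}$, and that further dimensions reduce the error at rate $b$. Polynomial widths of order $b$ imply $(b,b)$-regularity. A larger $a$ is possible because the subspace may depend on $z$.

**Special case: Kernel mean embeddings** Let $\Pi_\kappa Q=\int\kappa(\cdot,t)\,\mathrm dQ(t)$, estimated by the empirical mean. For bounded $\kappa$, Assumption 2.1 holds whenever $M\ge N$.

**Proposition 2.3.** *Let $\mathcal S=[0,1]^d$, and let the RKHS of $\kappa$ be the Sobolev space $H^{\nu+d/2}(\mathcal S)$ with an equivalent norm, $\nu>0$, as for the Matérn kernel of smoothness $\nu$. Put $b=\nu/d$ and $a=b+1/2$. Then $\mathcal X$ is $(a,b)$-regular and contains $b$-simplices.*

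The proof is in Appendix A.

**Example 2.4.** Let $\varphi$ be a Gaussian density, and consider the smoothed entropy $-\int_{\mathcal S}(\varphi*Q)\ln(\varphi*Q)$. The map $\Pi_\kappa Q\mapsto\varphi*Q$ is a bounded linear map into $C(\mathcal S)$, and its values on $\mathcal X$ are uniformly positive. The entropy is therefore bounded and holomorphic on a uniform complex neighborhood of $\mathcal X$. By Cauchy's estimates, a multiple of it lies in some $\mathcal G_{1,R}$.

## 3. Approximation Error Bounds

The following result bounds the norm needed to approximate the target to accuracy $e^{-L}$. It also bounds the dimension of the hypothesis space at that accuracy.

**Theorem 3.1.** *Let $\mathcal X$ be $(a,b)$-regular, and let $\sigma\ge1$ and $R,\eta>0$. For $L\in\mathbb N_+$ put*

$$\Gamma_L=\exp\Big(\big(\tfrac1b+\eta\big)L+CL^{(\sigma-1)/a}\Big).$$

*For every $L$ there is $s\le C(L+L^{(\sigma-1)/a})L^{2\sigma-2}$ with the following properties.*

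1. *For every $f\in\mathcal G_{\sigma,R}$ there is $g\in H_s$ with $\|f-g\|_\infty\le4e^{-L}$ and $\|g\|_s^2\le\Gamma_L$.*
2. *There is a subspace $V\subseteq H_s$ with $\dim V\le\Gamma_L$ and $\operatorname{dist}(\Phi_s(x),V)\le e^{-L}$ for all $x\in\mathcal X$.*

The quantity $\Gamma_L$ is polynomial in $e^L$ exactly when $\sigma\le1+a$.

*Proof sketch.* On $\mathbb R^d$ one convolves $f$ with Gaussians, which uses that their translates integrate to a constant. This is unavailable on $\mathcal H$. Convolving along a fixed $n$-dimensional subspace resolves $\mathcal X$ only down to its $n$-th width, which for KMEs is too coarse to reach the threshold.

Instead, we locate a point $x$ by noisy measurements along orthonormal directions, each chosen in view of the earlier outcomes. By regularity, $O(n)$ measurements give resolution $n^{-a}$. The density of the outcomes is a Gaussian in a projection of $x$, and it integrates to one for every $x$. It is thus an exact partition of unity.

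We multiply each piece by a Taylor polynomial of $f$, and write the product as a translate of $k_s$ times an entire function. The entire function is then replaced by a sparse polynomial. The full proof is in Appendix B. □

**Corollary 3.2.** *Let $\mathcal X$ be $(a,b)$-regular, $\sigma<1+a$, $f\in\mathcal G_{\sigma,R}$ and $\eta>0$. For every $\lambda\in(0,1/2]$ there is $s\le C\ln^{2\sigma-1}(1/\lambda)$ such that $A_s(\lambda)=O(\lambda^{\beta-\eta})$, where*

1. *$\beta=2b/(2b+1)$ for the least-squares loss with regression function $f$;*
2. *$\beta=b/(b+1)$ for a locally Lipschitz loss with $\mathcal R(f)=\mathcal R^*$;*
3. *$\beta=q/(q+2+1/b)$ for the hinge loss, if $y=\operatorname{sign}f(\Pi Q)$ and $P(|f|\le t)=O(t^q)$.*

*Proof.* Let $\epsilon=4e^{-L}$. Theorem 3.1 gives $\|g\|_s^2=O(\epsilon^{-1/b-\eta'})$ for arbitrarily small $\eta'>0$. The excess risk of $g$ is at most $\epsilon^2$ in the first case and $O(\epsilon)$ in the second. In the third case, the hinge loss of $g/\epsilon$ is at most $2$, and it vanishes where $|f|\ge2\epsilon$. Now optimize over $L$. □

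*Remark 3.3.* The bandwidth has to vary with $\lambda$, for a reason that goes back to Smale & Zhou (2003). Let the inputs be uniform on a segment of $\mathcal X$, and suppose that $A_s(\lambda)=O(\lambda^\beta)$ for the least-squares loss and a fixed $s$. Along the segment, $|g^{(k)}|\le\|g\|_s(4s)^{k/2}\sqrt{k!}$. Taking $\lambda=(k!)^{-1/2}$ shows that polynomials of degree $k$ approximate $f$ with $L^2$ error $O((k!)^{-c})$. So $f$ must be entire along the segment, which excludes many analytic targets.

## 4. Learning Rates

We now consider the least-squares loss and work under Assumption 2.1.

**Theorem 4.1.** *Let $\mathcal X$ be $(a,b)$-regular and $\eta>0$. There are $s_N\le C(\ln N)^C$ such that for all large $N$, and all $P$ with regression function $f\in\mathcal G_{\sigma,R}$,*

$$\mathbb E\,\mathcal R(f_{\mathcal D,s_N,1/N})-\mathcal R^*\le\begin{cases}N^{-\frac{2b}{2b+1}+\eta},&\sigma<1+a,\\[2pt]\exp\big(-c(\ln N)^{a/(\sigma-1)}\big),&\sigma\ge1+a.\end{cases}$$

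The next bounds hold for all learning methods, even those that observe the $Q_n$ exactly.

**Theorem 4.2.**

1. *If $\sigma>1$ and $\mathcal X$ contains $2N$ points at mutual distance at least $2r$, then $\mathcal E_N\ge\frac12\exp(-Cr^{-1/(\sigma-1)})$.*
2. *If $\mathcal X$ contains $b$-simplices, then $\mathcal E_N\ge cN^{-\frac{2b}{2b+1}-\eta}$ for all $\sigma\ge1$ and $\eta>0$.*

The location of the threshold can be found without regularity.

**Theorem 4.3.** *Let $\mathcal X$ have polynomial widths of some order, and entropy exponent $a^*$. If $\sigma<1+a^*$, then $\mathcal E_N=O(N^{-\beta})$ for some $\beta>0$. If $\sigma>1+a^*$, this holds for no $\beta>0$.*

In this generality, the upper bound uses a separate Gaussian SVM on each cell of a partition of $\mathcal X$. The three theorems are proved in Appendix C. For KMEs the bounds match.

**Corollary 4.4.** *In the situation of Proposition 2.3, let $M\ge N$. Then*

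$$\mathcal E_N=\begin{cases}N^{-\frac{2\nu}{2\nu+d}+o(1)},&1\le\sigma<\frac32+\frac\nu d,\\[4pt]\exp\Big(-\Theta\big((\ln N)^{\frac{2\nu+d}{2d(\sigma-1)}}\big)\Big),&\sigma\ge\frac32+\frac\nu d.\end{cases}$$

*Both rates are attained by the Gaussian SVM with $\lambda=1/N$ and suitable bandwidths. In particular, a polynomial rate is possible if and only if $\sigma\le\frac32+\frac\nu d$.*

*Proof.* The upper bounds and the first lower bound follow from Proposition 2.3 and Theorems 4.1 and 4.2, letting $\eta\to0$ slowly. For the second lower bound, take a $b$-simplex with $n=\lceil8\log_2(2N)\rceil$. The Varshamov–Gilbert bound gives $2N$ vectors $\omega\in\{0,1\}^n$ at mutual Hamming distance at least $n/8$. The points $z+\frac1n\sum_i\omega_iv_i\in\mathcal X$ are $cn^{-b-1/2}$-separated, so Theorem 4.2 applies with $r\asymp(\ln N)^{-a}$. □

## 5. Conclusion

For embeddings with polynomial widths, the smoothness needed for polynomial learning is determined by one number, the entropy exponent. For Matérn KMEs and the univariate Wasserstein embedding, the standard Gaussian SVM attains the minimax rates stated above on the whole Gevrey scale.

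Several points remain open. We have not determined the $N^{o(1)}$ factor, or the polynomial exponent at the critical order. For sliced Wasserstein embeddings with $d\ge2$ we obtain polynomial rates but no matching lower bound. Our bandwidths depend on the smoothness class, and we have not tried to minimize the bag size.

## A. Additional Technical Background

**The Gaussian RKHS** We recall the Fock space description of $H_s$ (Bargmann, 1961). Fix $z\in\mathcal H$ and orthonormal coordinates on $\mathcal H$. The functions

$$e_\beta(z+u)=e^{-s\|u\|^2}(2s)^{|\beta|/2}u^\beta/\sqrt{\beta!},\tag{1}$$

indexed by finitely supported multi-indices $\beta$, form an orthonormal basis of $H_s$. For a real polynomial $q=\sum_\beta c_\beta u^\beta$ in finitely many coordinates, define

$$[q]^2=\sum_\beta c_\beta^2\,\beta!\,s^{-|\beta|}=\mathbb E|q(Z)|^2.$$

Here $Z$ has independent circular complex Gaussian coordinates with $\mathbb E|Z_i|^2=1/s$. From (1) and the Cauchy–Schwarz inequality,

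$$\big\|e^{-s\|\cdot-z\|^2}q(\cdot-z)\big\|_s\le[q],\qquad|q(u)|\le[q]\,e^{s\|u\|^2/2}.\tag{2}$$

**Taylor polynomials** Let $f\in\mathcal G_{\sigma,R}$, and let $p_z$ be its Taylor polynomial of degree $L-1$ at $z\in\mathcal X$, as a function of the increment. For $k\le L$ we have $\|D^kf\|/k!\le(RL^{\sigma-1})^k$. Hence, for $x\in\mathcal X$ and $u$ in the complexification $\mathcal H_{\mathbb C}$,

$$|f(x)-p_z(x-z)|\le(RL^{\sigma-1}\|x-z\|)^L,\qquad|p_z(u)|\le2\exp(5R^2L^{2\sigma-1}\|u\|^2).\tag{3}$$

For the second bound, note that complexification costs a factor $2^{k/2}$ in degree $k$. With $v=3RL^{\sigma-1}\|u\|$, this gives $|p_z(u)|\le\sum_{k<L}2^{-k}v^k\le2\max(1,v)^L\le2e^{Lv^2/2}$.

**Covering numbers** Let $\mathcal X$ be $(a,b)$-regular. Then $\mathcal X\cap B(z,r)$ is within $r/8$ of an affine subspace of dimension at most $Cr^{-1/a}$. By a volume argument, it is covered by $\exp(Cr^{-1/a})$ balls of radius $r/2$ centered in $\mathcal X$. Iterating over dyadic radii gives

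$$\ln\mathcal N(r)\le Cr^{-1/a}.\tag{4}$$

**Sparse polynomial approximation** The next lemma follows the idea of Cohen et al. (2011) of selecting monomials through anisotropic Cauchy estimates. Fix $0<\tau_0<2^{-1/2}$ and $\tau_1>1$, and put $\gamma=\ln(1/\tau_0)/\ln\tau_1$.

**Lemma A.1.** *Let $E_3,E_4,\dots$ be mutually orthogonal subspaces with projections $P_j$ and $\dim E_j\le D2^j$, where $D\ge1$. Put $T_\zeta=\sum_{j\ge3}\zeta^jP_j$. Let $F$ be entire on $\mathcal H_{\mathbb C}$ and real on $\mathcal H$, with $|F(u)|\le Be^{2s\|u\|^2}$. For every $\delta\in(0,1]$ there is a polynomial $q$ in finitely many coordinates such that $[q]\le Be^{CD}\delta^{-\gamma}$ and*

$$|F(u)-q(u)|\le\delta\max_{|\zeta|=\tau_1}|F(T_\zeta u)|$$

*for all $u$ in the closed span of the $E_j$ with $\|T_{\tau_1}u\|<\infty$. Here $C$ depends only on $\tau_0,\tau_1$.*

*Proof.* Expand $F(T_\zeta u)=\sum_{J\ge0}\zeta^JF_J(u)$. Each $F_J$ is a real polynomial in the coordinates of $E_3,\dots,E_J$. Let $Z$ be the complex Gaussian vector in these coordinates. For $|\zeta|=\tau_0$,

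$$\mathbb E|F(T_\zeta Z)|^2\le B^2\prod_{j\ge3}(1-4\tau_0^{2j})^{-D2^j}\le B^2e^{CD},$$

because $4\tau_0^{2j}\le1/2$ and $\sum_j(2\tau_0^2)^j<\infty$. Parseval's identity on this circle gives $[F_J]\le\tau_0^{-J}Be^{CD}$.

For $u$ as in the statement, $\zeta\mapsto F(T_\zeta u)$ is holomorphic for $|\zeta|<\tau_1$, continuous up to the boundary, and equal to $F(u)$ at $\zeta=1$. So $|F_J(u)|\le\tau_1^{-J}\max_{|\zeta|=\tau_1}|F(T_\zeta u)|$. Take $q=\sum_{J\le J_*}F_J$ with the least $J_*\geq 0$ for which $\tau_1^{-J_*}/(\tau_1-1)\le\delta$. Then $\sum_{J\le J_*}\tau_0^{-J}\le C\delta^{-\gamma}$, which gives the bound on $[q]$. □

**Kernel mean embeddings**

*Proof of Proposition 2.3.* Put $m=\nu+d/2$, and write $|I|$ for the volume of a dyadic cube $I\subseteq\mathcal S$. For a signed measure $\mu$ on $\mathcal S$, we have $\|\Pi_\kappa\mu\|^2\asymp\int|\hat\mu(\xi)|^2(1+|\xi|^2)^{-m}\mathrm d\xi$. We start with two estimates.

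First, for every finite partition $\mathcal P$ of $\mathcal S$ into dyadic cubes, there is a subspace $V$ of dimension at most $C|\mathcal P|$ such that, for all $\mu$,

$$\operatorname{dist}(\Pi_\kappa\mu,V)^2\le C\sum_{I\in\mathcal P}|I|^{2b}\,|\mu|(I)^2.\tag{5}$$

To see this, place in each cube a scaled copy of a fixed unisolvent set for polynomials of degree less than $m$. Let $V$ be spanned by the kernel sections at these nodes. Any $h\perp V$ vanishes at the nodes. The Sobolev embedding and the Bramble–Hilbert lemma (Dupont & Scott, 1980, also for fractional $m$) give $\sup_I|h|\le C|I|^b|h|_{H^m(I)}$. Since $\sum_I|h|^2_{H^m(I)}\le C\|h\|_\kappa^2$, the Cauchy–Schwarz inequality applied to $\int h\,\mathrm d\mu$ proves (5).

Second, fix $\psi\in C_c^\infty(\mathbb R^d)$, and let $\psi_I$ be $\psi$ translated and dilated from the unit cube to $I$. Then

$$\sum_{I\text{ dyadic}}|I|^{2b}\Big(\int\psi_I\,\mathrm d\mu\Big)^2\le C\|\Pi_\kappa\mu\|^2.\tag{6}$$

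Indeed, fix an integer $p>m$ and consider the cubes of side $2^{-j}$. By bounded overlap, $\sum_I\alpha_I\psi_I$ has squared norm at most $C2^{-jd}|\alpha|^2$ for the Fourier weight $(1+|2^{-j}\xi|^2)^p$. By duality, these cubes contribute at most $C2^{-2jm}\int|\hat\mu|^2(1+|2^{-j}\xi|^2)^{-p}\mathrm d\xi$ to (6). Finally, $\sum_{j\ge0}2^{-2jm}(1+|2^{-j}\xi|^2)^{-p}\le C(1+|\xi|^2)^{-m}$.

*Regularity.* Let $z=\Pi_\kappa Q_0$ and $n=r^{-1/a}$. As in Birman & Solomjak (1967), start from $\mathcal S$ and split a cube $I$ whenever $|I|^bQ_0(3I)>n^{-b-1}$, where $3I$ is the concentric triple. At most $\min(1/v,Cv^bn^{b+1})$ cubes of volume $v$ are split. Summing over dyadic $v$ shows that the final partition $\mathcal P$ has at most $Cn$ cubes. Therefore

$$\sum_{I\in\mathcal P}|I|^{2b}Q_0(3I)^2\le Cn^{-2b-1}=Cr^2.$$

Let $\mu=Q-Q_0$ satisfy $\|\Pi_\kappa\mu\|\le r$, and choose $\psi$ with $1_I\le\psi_I\le1_{3I}$. Since $Q$ and $Q_0$ are positive measures,

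$$|\mu|(I)\le Q(I)+Q_0(I)\le2Q_0(3I)+\Big|\int\psi_I\,\mathrm d\mu\Big|.$$

By (6), the sum in (5) is at most $Cr^2$. Dividing every cube into $t'$ equal dyadic subcubes multiplies this sum by at most $(t')^{-2b}$. Taking $t'$ of order $Ct$ gives $V(z,r,t)$.

*Simplices.* Let $t_0,\dots,t_n$ be centers of distinct dyadic cubes of a common volume of order $1/n$. Put $z=\Pi_\kappa\delta_{t_0}$ and $v_i=\Pi_\kappa\delta_{t_i}-z$. The simplex lies in the convex set $\mathcal X$. The lower bound on $\|\sum_i\alpha_iv_i\|$ follows from (6), with $\psi$ supported inside the unit cube and equal to $1$ at its center. □

## B. Approximation Error Bounds

*Proof of Theorem 3.1.* Choose $\tau_0<2^{-1/2}$ and $1<\tau_1<2^b$ such that $2\gamma\le1/b+\eta/2$. Let $\epsilon\in(0,1/64]$ and $\Lambda\ge L$ be parameters, to be fixed in Step 5. Until then, $C$ denotes constants independent of $\epsilon,\Lambda,L$, and $C_\epsilon$ denotes constants independent of $\Lambda,L$.

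Let $T\ge0$ be the least integer for which $\rho=2^{-T}$ satisfies $RL^{\sigma-1}\rho\le\epsilon$. Put

$$n=\rho^{-1/a},\qquad t_0=\epsilon^{-1/b},\qquad s=\Lambda/\rho^2.$$

By (3), for all $z\in\mathcal X$,

$$|f(x)-p_z(x-z)|\le e^{-L}\ \text{ on }\mathcal X\cap B(z,\rho),\qquad|p_z(u)|\le2e^{\epsilon s\|u\|^2}\ \text{ on }\mathcal H_{\mathbb C}.\tag{7}$$

**Step 1: An adaptive partition of unity.** For $i=0,\dots,T$, let $r_i=2^{-i}$ and $D_i=\lceil C_{\mathcal X}t_0r_i^{-1/a}\rceil$. Put $D=\sum_iD_i\le C_\epsilon n$. Fix a dense sequence in $\mathcal X$, with first element $z_0$. To each $w\in\mathbb R^D$ we attach orthonormal vectors $v_1,\dots,v_D$ and points $z_i,\tilde x_i$, in stages $i=0,\dots,T$.

- Add $D_i$ orthonormal vectors, by a fixed rule depending only on $z_0,\dots,z_i$, so that the span $U_i$ of all vectors so far contains $V(z_i,r_i,t_0)$.
- Put $\tilde x_i=P_{U_i}^\perp z_i+\sum_{l\le\dim U_i}w_lv_l$.
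- Let $z_{i+1}$ be the first element of the dense sequence at distance less than $r_i/16$ from $\tilde x_i$, or $z_0$ if there is none.

Write $z=z_T$, $\tilde x=\tilde x_T$ and $U=U_T$. All three depend on $w$. For $x\in\mathcal X$ define

$$\xi(x,w)=(w_l-\langle x,v_l\rangle)_{l\le D}.$$

Each $v_l$ is a Borel function of the coordinates of $w$ from earlier stages. By Fubini's theorem, $w\mapsto\xi(x,w)$ is therefore a bijection of $\mathbb R^D$ that preserves Lebesgue measure. With $\mathrm d\mathsf m=(s/\pi)^{D/2}\mathrm dw$, we obtain for every $x\in\mathcal X$

$$\int e^{-s|\xi(x,w)|^2}\mathrm d\mathsf m(w)=1,\qquad\int_{|\xi|\ge\rho/64}e^{-s|\xi(x,w)|^2}\mathrm d\mathsf m(w)\le2^{D/2}e^{-\Lambda/8192}.\tag{8}$$

The second bound is Markov's inequality for $e^{s|\xi|^2/2}$.

Suppose that $|\xi(x,w)|<\rho/64$. We claim that $\|x-z_i\|\le r_i/4$ for all $i\le T$. For $i=0$ this is the bound on the diameter. If it holds for $i$, then regularity gives

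$$\|x-\tilde x_i\|\le\|P_{U_i}^\perp(x-z_i)\|+|\xi(x,w)|\le\epsilon r_i+\rho/64\le r_i/32.$$

So the search for $z_{i+1}$ succeeds, and $\|x-z_{i+1}\|\le3r_i/32\le r_{i+1}/4$. This proves the claim. In particular,

$$|\xi(x,w)|<\rho/64\quad\Longrightarrow\quad\|x-z\|\le\rho/4\ \text{ and }\ \|\tilde x-z\|\le\rho/2.\tag{9}$$

Let $W$ be the set of $w$ such that $|\xi(x,w)|<\rho/64$ for some $x\in\mathcal X$. Since $\xi(\cdot,w)$ is $1$-Lipschitz, $W$ is Borel, and it is covered by $\mathcal N(\rho)$ sets of the form $\{w:|\xi(x',w)|\le2\rho\}$. The indicator of such a set is at most $e^{4\epsilon\Lambda-\epsilon s|\xi|^2}$. With (4), this gives

$$\mathsf m(W)\le\mathcal N(\rho)\,\epsilon^{-D/2}e^{4\epsilon\Lambda}\le\exp(4\epsilon\Lambda+C_\epsilon n).\tag{10}$$

**Step 2: Approximating one piece.** Fix $w\in W$, and define

$$F(u)=p_z(u+\tilde x-z)\,\exp\big(s\langle P_U^\perp u,P_U^\perp u\rangle\big),$$

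with the inner product extended bilinearly to $\mathcal H_{\mathbb C}$. For $u=x-\tilde x$ we have $\|P_Uu\|=|\xi(x,w)|$, so

$$e^{-s\|u\|^2}F(u)=e^{-s|\xi(x,w)|^2}p_z(x-z).\tag{11}$$

By (7) and (9), for all $u\in\mathcal H_{\mathbb C}$,

$$|F(u)|\le2\exp\big(\epsilon\Lambda+2\epsilon s\|u\|^2+s\|P_U^\perp u\|^2\big)\le2e^{\epsilon\Lambda}e^{2s\|u\|^2}.\tag{12}$$

Put $E_3=U$. For $j\ge4$, let $E_j$ be the projection of $V(z,\rho,2^jt_0)$ onto the orthogonal complement of $E_3+\dots+E_{j-1}$. Then $\dim E_j\le D2^j$.

Let $x\in\mathcal X\cap B(z,\rho)$ and $u=x-\tilde x$. Since $\tilde x-z\in U$ and $U\supseteq V(z,\rho,t_0)$, regularity shows that $u$ lies in the closed span of the $E_j$, with

$$\|P_3u\|\le2\rho,\qquad\|P_ju\|\le\epsilon\rho\,2^{-(j-4)b}\quad(j\ge4).$$

For $|\zeta|=\tau_1<2^b$, it follows that $\|T_\zeta u\|\le C\rho$ and $\|P_U^\perp T_\zeta u\|\le C\epsilon\rho$. The first inequality in (12) then gives $|F(T_\zeta u)|\le2e^{C\epsilon\Lambda}$. Lemma A.1 with $\delta=\frac12e^{-L-C\epsilon\Lambda}$ yields a polynomial $q_w$ such that

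$$|F-q_w|(x-\tilde x)\le e^{-L}\ \text{ for }x\in\mathcal X\cap B(z,\rho),\qquad[q_w]\le\exp(\gamma L+C\epsilon\Lambda+C_\epsilon n).\tag{13}$$

**Step 3: Assembling the pieces.** Define

$$g(x)=\int_We^{-s\|x-\tilde x\|^2}q_w(x-\tilde x)\,\mathrm d\mathsf m(w).$$

The tuple $(z_0,\dots,z_T)$ takes countably many values. For each of them, the integrand depends continuously on $w$ as an element of $H_s$. Thus $g$ is a Bochner integral in $H_s$, and (2), (10) and (13) give

$$\|g\|_s\le G:=\mathsf m(W)\sup_{w\in W}[q_w]\le\exp(\gamma L+C\epsilon\Lambda+C_\epsilon n).\tag{14}$$

Fix $x\in\mathcal X$, and let $W_x=\{w\in W:\|x-z\|\le\rho\}$. By (9), this set contains all $w$ with $|\xi(x,w)|<\rho/64$.

On $W_x$, the integrand differs from $e^{-s|\xi|^2}f(x)$ by at most $2e^{-L}e^{-s|\xi|^2}$. This follows from (7), (11), (13) and $\|x-\tilde x\|\ge|\xi|$. On $W\setminus W_x$ we have $\|x-\tilde x\|\ge\rho/2$, so by (2) the integrand is at most $[q_w]e^{-\Lambda/8}$ in absolute value. Using (8) and $|f|\le1$, we conclude that

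$$\|f-g\|_\infty\le2e^{-L}+2^{D/2}e^{-\Lambda/8192}+Ge^{-\Lambda/8}.\tag{15}$$

**Step 4: The subspace $V$.** This step is in the spirit of Cohen & DeVore (2016). Cover $\mathcal X$ by $\exp(C_\epsilon n)$ balls $B(z,r)$ with $z\in\mathcal X$ and $r=\epsilon\rho$. For one such ball, orthogonalize the spaces $V(z,r,2^j)$, $j\ge3$, into blocks $E_j$ as in Step 2. Then $\dim E_j\le C_\epsilon n2^j$. For $x=z+u\in\mathcal X\cap B(z,r)$, the vector $u$ lies in the closed span of the blocks, and $\|T_{\tau_1}u\|\le Cr$.

Use the basis (1) in coordinates adapted to the blocks. The coefficients of $\Phi_s(x)$ are the numbers $e_\beta(x)$, and they vanish unless $\beta$ is supported on the blocks. Give a coordinate of $E_j$ weight $j$, and let $\operatorname{wt}(\beta)$ be the total weight of $u^\beta$. Then

$$\sum_\beta\tau_1^{2\operatorname{wt}(\beta)}e_\beta(x)^2\le e^{2s\|T_{\tau_1}u\|^2}\le e^{C\epsilon\Lambda},\qquad\sum_\beta\tau_0^{2\operatorname{wt}(\beta)}=\prod_{j\geq 3}(1-\tau_0^{2j})^{-\dim E_j}\le e^{C_\epsilon n}.$$

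So the span of the $e_\beta$ with $\operatorname{wt}(\beta)\le J$ has dimension at most $\tau_0^{-2J}e^{C_\epsilon n}$, and its distance from $\Phi_s(x)$ is at most $\tau_1^{-J}e^{C\epsilon\Lambda}$. Take the least $J$ that makes the latter at most $e^{-L}$, and let $V$ be the sum of these spans over all balls. Together with (14), we have

$$\max(G^2,\dim V)\le\exp(2\gamma L+C_0\epsilon\Lambda+C_\epsilon n)\tag{16}$$

with a constant $C_0$ independent of $\epsilon$.

**Step 5: Choice of parameters.** Let $C_1=8192(1+\gamma)$. Fix $\epsilon$ so small that $C_0\epsilon\le1/8$ and $C_0C_1\epsilon\le\eta/2$. Then put $\Lambda=C_1L+C_2n$, with $C_2$ sufficiently large in terms of $\epsilon$. By (16) and $D\le C_\epsilon n$, each of the last two terms in (15) is at most $e^{-L}$. Since $1/\rho\le C_\epsilon L^{\sigma-1}$, the right side of (16) is at most $\Gamma_L$, and $s=\Lambda/\rho^2$ satisfies the stated bound. □

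## C. Learning Rates

### C.1. Sliced Wasserstein Distances

Let $\mathcal S$ be the unit ball of $\mathbb R^d$. The sliced 2-Wasserstein embedding sends $Q$ to the function whose value at $(\theta,u)$ is the $u$-quantile of $\langle\theta,\cdot\rangle$ under $Q$, viewed in $L^2(\mathbb S^{d-1}\times(0,1))$ (Meunier et al., 2022). For the empirical measure of a univariate law on $[-1,1]$ we have $\mathbb E W_2^2\le2\,\mathbb EW_1\le2/\sqrt M$. So Assumption 2.1 holds for $M\ge N^2$.

**Corollary C.1.** *For $\sigma<1+1/(d+1)$, the Gaussian SVM on this embedding attains the rate $N^{-2/(d+3)+o(1)}$. For $d=1$, we have $\mathcal E_N=N^{-1/2+o(1)}$ if $\sigma<2$ and $\mathcal E_N=\exp(-\Theta((\ln N)^{1/(\sigma-1)}))$ if $\sigma\ge2$, and the Gaussian SVM attains both rates.*

*Proof.* The quantile is $1$-Lipschitz in $\theta$, monotone in $u$, and bounded by $1$. Piecewise constant functions on $O(\delta^{1-d})$ cells of the sphere times $\lceil\delta^{-2}\rceil$ equal intervals therefore approximate it with error $O(\delta)$. This gives polynomial widths of order $b=1/(d+1)$, and Theorem 4.1 applies with $a=b$.

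For $d=1$, rescale $\mathcal S$ to $[0,1]$. Quantile functions and distribution functions then form the same subset of $L^2(0,1)$. This subset is isometric to the image of the KME with kernel $2-\max(t,t')$, whose RKHS is $H^1([0,1])$. Regularity and simplices are preserved by isometries, so the proof of Corollary 4.4 applies with $\nu=1/2$. □

### C.2. Proof of the Upper Bounds

We use a leave-one-out argument in the style of Zhang (2003). Write $x=\Pi Q$ and $\hat x=\hat\Pi S$ for an independent test example.

**Lemma C.2.** *Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$. Let $\hat f$ be its least-squares SVM with $\lambda=1/N$, trained on the estimated embeddings. Suppose that $\mathbb E[y\mid Q]=f(\Pi Q)$ with $f\in\mathcal G_{\sigma,R}$, and that all $k(\cdot,x)$ lie within $\delta$ of a subspace $V\subseteq H_k$. For $g\in H_k$ put*

$$\mathsf E=2\|f-g\|_\infty^2+\delta^2+\frac{2R^2C_\Pi+\|g\|_k^2+\dim V}{N}.$$

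*Then $\mathbb E(\hat f(\hat x)-f(x))^2\le4\mathsf E$ and $\mathbb E\|\hat f\|_k^2\le N\mathsf E$.*

*Proof.* Take $N'\in\{N,N+1\}$ examples. Let $K$ be the Gram matrix of the $\hat x_i$, and put $A=K(K+I)^{-1}$ and $\mathbf f=(f(x_i))_i$. Given all $Q_i$ and all bags, the errors $e_i=y_i-\mathbf f_i$ are independent and centered, with variance at most $1$. We have

$$\mathbf f^\top(K+I)^{-1}\mathbf f=\min_{h\in H_k}\sum_i(\mathbf f_i-h(\hat x_i))^2+\|h\|_k^2,\qquad\operatorname{tr}A\le\dim V+N'\delta^2.$$

The second bound holds because the eigenvalues of $K$ after the first $\dim V$ sum to at most $N'\delta^2$. Take $h=g$, and use $|f(x_i)-g(\hat x_i)|\le R\|x_i-\hat x_i\|+\|f-g\|_\infty$. This gives

$$\mathbb E\big[\mathbf f^\top(K+I)^{-1}\mathbf f+\operatorname{tr}A\big]\le N'\mathsf E.\tag{17}$$

For $N'=N$, we have $\|\hat f\|_k^2=y^\top K(K+I)^{-2}y$, whose expectation is at most the left side of (17).

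For $N'=N+1$, let $\hat f^{-i}$ be trained without example $i$. The leave-one-out formula for ridge regression reads

$$\hat f^{-i}(\hat x_i)-\mathbf f_i=\frac{-((K+I)^{-1}\mathbf f)_i+\sum_{l\ne i}A_{il}e_l}{1-A_{ii}}.$$

Here $1-A_{ii}=((K+I)^{-1})_{ii}\ge1/(K_{ii}+1)\ge1/2$. Square, sum over $i$, and use $(K+I)^{-2}\preceq(K+I)^{-1}$ and $\operatorname{tr}A^2\le\operatorname{tr}A$. Exchangeability and (17) give the first claim. □

*Proof of Theorem 4.1.* The test example is independent of $\hat f$, so $\mathbb E(\hat f(x)-\hat f(\hat x))^2\le2s(C_\Pi/N)\,\mathbb E\|\hat f\|_s^2$. By Lemma C.2 and Theorem 3.1, the expected excess risk is at most

$$(8+4sC_\Pi)\,\mathsf E\le CL^C\big(e^{-2L}+\Gamma_L/N\big).$$

If $\sigma<1+a$, use Theorem 3.1 with slack $\eta/2$ and take $L=\lceil\ln N/(2+1/b)\rceil$. Since $L^{(\sigma-1)/a}=o(L)$, this gives the first rate. If $\sigma\ge1+a$, take $L=\lfloor c(\ln N)^{a/(\sigma-1)}\rfloor$ with $c$ so small that $\Gamma_L\le\sqrt N$. This gives the second rate. □

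### C.3. Proof of the Lower Bounds

For each point of $\mathcal X$ used below we fix one distribution that is mapped to it. The bags then carry no information about the target.

*Proof of Theorem 4.2, part 1.* Let $p=1/(\sigma-1)$. Let $\chi(t)=\exp(-t^{-p})$ for $t>0$, and $\chi(t)=0$ otherwise. Around each of the $2N$ points $z$, define

$$\phi_z=\chi\circ h_z,\qquad h_z(x)=c\,(r^2-\|x-z\|^2)/r.$$

Choose $\delta\in(0,1)$ such that $\operatorname{Re}\zeta^{-p}\ge1/2$ for $|\zeta-1|\le\delta$. Suppose that $t=h_z(x)>0$, and let $v$ be a unit vector. For complex $\zeta$ with $|\zeta|\le\delta t/(3c)$, which implies $|\zeta|\le r$, we have $|h_z(x+\zeta v)-t|\le3c|\zeta|\le\delta t$. Cauchy's estimate gives

$$|D^k\phi_z(x)[v,\dots,v]|\le k!\,(3c/\delta)^k\,t^{-k}e^{-t^{-p}/2}\le k!\,(3c/\delta)^k\big((2/p)^kk!\big)^{1/p}.$$

Polarization costs at most a factor $e^k$. For $c$ small in terms of $\sigma$ and $R$, it follows that $\phi_z\in\mathcal G_{\sigma,R}$. The sets $\{\phi_z>0\}$ are disjoint, so every signed sum of the $\phi_z$ lies in $\mathcal G_{\sigma,R}$ too.

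Choose independent uniform signs, inputs uniform on the $2N$ points, and noiseless labels. With probability at least $1/2$, the test input does not occur in the data. Its sign is then independent of the data, and the conditional mean squared error is at least $\phi_z(z)^2=\exp(-2(cr)^{-p})$. □

*Proof of Theorem 4.2, part 2.* Fix $k\in\mathbb N_+$, and allow constants to depend on $k$. Take a $b$-simplex with $kn$ directions $v_{l,i}$, where $l\le k$ and $i\le n$. There are linear maps $B_l:\mathcal H\to\mathbb R^n$ of norm at most $Cn^b$ that send $v_{l,i}$ to the $i$-th unit vector, and $v_{l',i}$ to zero for $l'\ne l$. For a sign tensor $\omega\in\{\pm1\}^{n^k}$, viewed as a $k$-linear form, put

$$f_\omega(x)=h\,k^k\,\omega\big(B_1(x-z),\dots,B_k(x-z)\big),\qquad h=c\,n^{-kb-1/2}.$$

At the $n^k$ points $x_{\mathbf i}=z+\frac1k\sum_lv_{l,i_l}\in\mathcal X$, this function equals $h\omega_{\mathbf i}$.

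Let $\omega$ be uniformly random. For fixed unit vectors, Hoeffding's inequality gives $\mathbb P(|\omega(u_1,\dots,u_k)|>t)\le2e^{-t^2/2}$. A union bound over $1/(2k)$-nets of the sphere shows that $\omega$ has multilinear norm at most $C\sqrt n$ with probability at least $31/32$. For these $\omega$ and small $c$, we have $f_\omega\in\mathcal G_{\sigma,R}$.

Let the inputs be uniform on the $x_{\mathbf i}$, with labels in $\{\pm1\}$ of mean $h\omega_{\mathbf i}$. Let $n$ be the least integer with $n^{k(2b+1)+1}\ge N$. The data laws for two tensors that differ in one sign have Kullback–Leibler divergence at most $4Nh^2n^{-k}\le4c^2$. For small $c$, their total variation distance is at most $1/2$. As in Assouad's lemma, every method thus misjudges each sign with probability at least $1/4$, and its average risk is at least $h^2/4$.

We may clip predictions to $[-h,h]$, after which the risk never exceeds $4h^2$. The excluded tensors then contribute at most $h^2/8$ to the average. Hence

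$$\mathcal E_N\ge h^2/8\ge cN^{-\frac{2kb+1}{k(2b+1)+1}}.$$

The exponent tends to $2b/(2b+1)$ as $k\to\infty$. □

### C.4. Proof of the General Threshold

*Proof of Theorem 4.3.* Suppose that $\sigma>1+a^*$, and choose $a\in(a^*,\sigma-1)$. Along a sequence $r\to0$ we have $\ln\mathcal N(2r)\ge r^{-1/a}$, so $\mathcal X$ contains at least $\exp(r^{-1/a})$ points at mutual distance at least $2r$. Theorem 4.2 gives $\mathcal E_N\ge\exp(-C(\ln N)^{a/(\sigma-1)})$ for infinitely many $N$. This excludes every polynomial rate.

Now suppose that $\sigma<1+a^*$, and let the widths have order $b$. Choose $a<a^*$ and $\vartheta\in(0,1)$ with $a(1-\vartheta)>\sigma-1$. For large $L$, put $\rho=L^{-a}$ and $s=5R^2L^{2\sigma-1}$. Partition $\mathcal X$ into $\mathcal N(\rho)=e^{o(L)}$ Borel cells, each contained in a ball $B(z,\rho)$ with $z\in\mathcal X$.

Orthogonalize the approximating subspaces of dimensions $2^j$, $j\ge3$, into blocks $E_j$. For $x=z+u$ in a cell, $u$ lies in their closed span, and

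$$\|P_ju\|\le\min(\rho,C2^{-jb})\le C\rho^{1-\vartheta}2^{-j\vartheta b}.$$

With $\tau_1=2^{\vartheta b/2}$, this gives $s\|T_{\tau_1}u\|^2=o(L)$. By (3), Lemma A.1 applies to $F(u)=p_z(u)e^{s\langle u,u\rangle}$ with $B=2$, $D=1$, $\tau_0=1/2$ and $\delta=e^{-2L}$. By (2) and (3), we obtain for large $L$ an element of $H_s$ of norm at most $e^{CL}$ that is within $2e^{-L}$ of $f$ on the cell.

Let $k(x,x')=N^{-1/2}k_s(x,x')$ if $x$ and $x'$ lie in the same cell, and $k(x,x')=0$ otherwise. Its RKHS is the orthogonal sum over the cells. Patching the local approximations gives $g\in H_k$ with $\|f-g\|_\infty\le2e^{-L}$ and $\|g\|_k^2\le\sqrt N\,e^{CL}$. Lemma C.2 with $V=\{0\}$ and $\delta^2=N^{-1/2}$ yields

$$\mathbb E(\hat f(\hat x)-f(x))^2\le C\big(e^{-2L}+e^{CL}N^{-1/2}\big).$$

This is polynomially small for $L=\lfloor c\ln N\rfloor$ with $c$ small. By Jensen's inequality, the same bound holds for the predictor $Q\mapsto\mathbb E_{S\sim Q^{\otimes M}}\hat f(\hat\Pi S)$. □
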